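# Variable selection through a single CART tree: a polynomial sample size for sparse piecewise Hölder functions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks what one greedy CART tree reveals about the relevant variables, in regression and in binary classification. The $p$ covariates are independent and uniform. The regression function depends on a fixed number $k$ of them and is Hölder on each cell of a finite grid. The noise has exponential moments and a non-degenerate part that does not depend on the covariates. We assume no additivity, marginal effect or sufficient impurity decrease, and the splits are unconstrained.

We prove that there is an exponent $\alpha$, independent of $p$, such that for $p^\alpha\le n\le p^{\log p}$ the maximal tree determines the relevant variables with probability tending to one as $p\to\infty$. The selection rule thresholds a variant of the impurity importance. For some Lipschitz functions in this class, the tree itself classifies asymptotically no better than a coin whenever $\log n=o(p)$, and the rule needs $p^{k-1}$ observations up to logarithms. The best exponent is not determined.

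## 1. Introduction

Trees are widely used to decide which variables matter. The usual practice is to grow a tree on all the variables, rank them by an importance score and keep the first ones. We study whether such a tree can find every relevant variable, including those that act only through interactions.

### 1.1 General framework and state of the art

Sauvé and Tuleau-Malot (2011) run CART (Breiman et al., 1984) on each of the $2^p$ subsets of variables, choose a subset by penalization and prove oracle inequalities. For large $p$ they propose to examine at most $p$ subsets, built from an importance ranking. They support this shortcut by a simulation. They do not show that the short list contains the right subset, and they point out that no automatic threshold for the importance is available.

Later guarantees for greedy trees assume that the signal can be seen by a single split. This is ensured in several ways:

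- additivity (Scornet, Biau and Vert, 2015; Klusowski and Tian, 2024);
- marginal effects (Klusowski and Tian, 2021);
- submodularity (Syrgkanis and Zampetakis, 2020);
- sufficient impurity decrease or related conditions on population splits (Chi et al., 2022; Mazumder and Wang, 2023; Xu, Cai and Tan, 2026);
- a model made of threshold conjunctions (Behr et al., 2022).

Louppe et al. (2013) and Sutera et al. (2017) do reach all relevant variables, but with ensembles of randomized trees and an infinite sample.

Without such conditions the known results are negative. Pure interactions are invisible to the population splitting criterion (Blum et al., 2024). For binary covariates, Tan, Klusowski and Balasubramanian (2024) prove that greedy trees need $\exp(\Omega(p))$ observations to estimate any function that lacks the merged-staircase property. This suggests that a ranking derived from CART cannot find such variables in high dimension.

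### 1.2 Main goals

We show that the exponential barrier concerns prediction and not selection. A typical branch of the tree does miss a pure interaction. But the tree has many disjoint nodes, and in each of them the noise gives a relevant variable a small chance of being cut. A few branches therefore reach any prescribed region of the relevant variables while still holding many observations (Proposition 4). These branches identify all the relevant variables from a polynomial sample (Propositions 1 and 3), in a regime where the tree may be useless as a classifier (Proposition 2).

The main difficulty comes from continuous covariates. In the absence of signal, CART tends to cut off very small pieces. This is the end-cut preference (Breiman et al., 1984), which Ishwaran (2015) argued can help a tree recover from bad splits. A priori it could also reduce the tree to one long branch. We exclude this without imposing balanced splits, a grid of thresholds or sample splitting.

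Three limitations should be kept in mind.

- The tree is the ordinary one, but our importance differs from Breiman's (Section 2.1).
- The exponent $\alpha$ is large and depends on the function and the noise.
- Exhaustive methods need far fewer observations, of order $\log p$ (Comminges and Dalalyan, 2012). Our subject is what one greedy tree finds, and we claim no advantage over these methods.

Section 2 fixes the notation. Sections 3 and 4 state the results for classification and for regression. Section 5 contains the lemmas and Section 6 the proofs.

## 2. Preliminaries

### 2.1 Overview of CART and variable selection

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, with $X=(X^1,\dots,X^p)\in[0,1]^p$. A *box* is a product $t=\prod_l t_l$ of intervals, called its sides. It has volume $|t|$ and contains $N(t)$ observations, with mean response $\bar Y_t$.

Cutting $t$ along $\{x_l\le c\}$ gives two boxes $A$ and $A'$. The *gain* of the cut is
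$$
\Delta(t;l,c)=\frac{N(A)N(A')}{N(t)}(\bar Y_A-\bar Y_{A'})^2=\frac{N(t)N(A)}{N(A')}(\bar Y_A-\bar Y_t)^2,\tag{2.1}
$$
and it is zero if $A$ or $A'$ contains no observation. For binary responses this is proportional to the decrease of the Gini index.

CART maximizes the gain over all variables $l$ and all thresholds $c$ that are observed values of $X^l$ in $t$, other than the largest. Ties go to the smallest $(l,c)$. We write $\Delta(t)$ for the maximum. Starting from $[0,1]^p$ and stopping at single observations gives the maximal tree $T_{\max}$, which has fewer than $2n$ nodes.

In an interaction, the variable that is cut first may receive no credit from the usual impurity importance (see Scornet, 2020). We therefore let $t^{(j)}$ be the box obtained from $t$ by replacing $t_j$ with $[0,1]$, and define
$$
I(j)=\max_{t\in T_{\max}}\ \max_{c}\ \Delta(t^{(j)};j,c),\qquad \widehat S=\{j:\ I(j)>p^3\}.
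$$
The idea of deleting the conditions on one variable from the cells of a tree comes from Bénard, Da Veiga and Scornet (2022). The set $\widehat S$ has no tuning parameter and is computed in time polynomial in $n$ and $p$.

### 2.2 The context

The vector $X$ is uniform on $[0,1]^p$. Since the procedure is invariant under increasing transformations of the coordinates, this covers independent continuous covariates, with (A1) below read on the quantile scale. Let $s(x)=\mathbb E[Y\mid X=x]$.

**(A1)** There is a set $S$ of $k$ variables such that $s(x)=f(x_S)$, and $f$ is not almost everywhere equal to a function of fewer variables. Each axis of $[0,1]^k$ is divided into finitely many *smoothness intervals*. On each cell of the resulting grid, $f$ is Hölder with exponent $\gamma\in(0,1]$ and constant $H$.

**(A2)** For some $\rho>0$, $\mathbb E[e^{|Y|/\rho}\mid X]\le2$.

**(A3)** There is a finite measure $\nu$ on $\mathbb R$, whose support has at least two points, such that $\mathbb P(Y\in\cdot\mid X=x)\ge\nu$ for all $x$.

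Assumption (A1) includes all Hölder functions and all functions defined by finite trees. Assumptions (A2) and (A3) then hold, for instance, with additive Gaussian or Laplace noise.

The objects $f,\rho,\nu$ are fixed while $p$ grows. The position of $S$ is arbitrary, and the law of the noise may depend on all $p$ covariates.

## 3. Classification

Here $Y\in\{0,1\}$ and $s(x)=\mathbb P(Y=1\mid X=x)$.

### 3.1 Variable selection

**Proposition 1.** *Suppose that (A1) holds and that $\kappa\le s\le1-\kappa$ for some $\kappa>0$. There are $\alpha$ and $p_0$, depending only on $f$ and $\kappa$, such that for $p\ge p_0$ and $p^\alpha\le n\le p^{\log p}$,*
$$
\mathbb P(\widehat S=S)\ge1-\exp(-p^{1/5}).
$$

### 3.2 Limits of the tree

Fix $k\ge2$. Let $\psi(u)=\sin(6\pi u)\mathbf 1_{[1/3,2/3]}(u)$ and
$$
s(x)=\frac12+\frac14\prod_{j\in S}\psi(x_j).\tag{3.1}
$$
This function is Lipschitz and satisfies the hypotheses of Proposition 1. Its Bayes error is $\frac12-\frac14(\frac2{3\pi})^k$. Put
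$$
m=\lceil2\log_{3/2}n\rceil,\qquad \epsilon=k\Big(\frac m{p-1}\Big)^{k-1}.
$$

**Proposition 2.** *In model (3.1), let $S$ be uniformly distributed among the subsets of size $k$.*

*(i) Every classifier $\hat g$ that is constant on the leaves of a pruned subtree of $T_{\max}$ satisfies, for a new pair $(X,Y)$,*
$$
\mathbb P(\hat g(X)\ne Y)\ge\frac12-\frac{\epsilon+1/n}4 .
$$

*(ii) With probability at least $1-2n\epsilon$, the following holds for every node $t$ and variable $j$. Either $|t^{(j)}|\le n^{-2}$, or $s$ has mean $1/2$ on both sides of every cut of $t$ or $t^{(j)}$ along $j$. Moreover, $\mathbb P(\widehat S=\emptyset)\to1$ if $p\to\infty$ and $n\le p^{k-1}/(\log p)^k$.*

Part (i) is a continuous analogue of the bound of Tan, Klusowski and Balasubramanian (2024), and it rests on the same symmetry between relevant and irrelevant variables. With Proposition 1, it shows that for $p^\alpha\le n\le p^{\log p}$ the same tree recovers $S$ exactly and has an error rate tending to $1/2$. Part (ii) shows that the exponent $\alpha$ cannot be smaller than $k-1$ in general.

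## 4. Regression

### 4.1 Variable selection

Let $\theta=\gamma^2/(6(k+2\gamma))$ and $\delta=\theta^{3k}$.

**Proposition 3.** *Under (A1)–(A3), there are $\alpha$ and $p_0$, depending only on $f,\rho,\nu$, such that for $p\ge p_0$ and $p^\alpha\le n\le p^{\log p}$, with probability at least $1-\exp(-p^{1/5})$,*
$$
\max_{j\notin S}I(j)\ \le\ p^3\ <\ n^{\delta/2}\ \le\ \min_{j\in S}I(j).
$$
*In particular, $\widehat S=S$.*

**Remark 1.** On this event, $S$ is one of the $p$ initial segments of the ranking by $I$. Thus the reduction from $2^p$ to $p$ subsets retains the true subset when this ranking is used.

**Remark 2.** If $n>p^{\log p}$, one may grow the tree on $\lfloor p^{\log p}\rfloor$ observations only. The upper restriction on $n$ therefore does not affect the sample complexity.

### 4.2 Localization

Proposition 3 follows from a property of the tree alone.

**Proposition 4.** *Assume (A1)–(A3), and let $Q_i\subset[0,1]$, $i\in S$, be fixed intervals of positive length. There are $\alpha$ and $p_0$, depending only on $f,\rho,\nu$ and these intervals, such that for $p\ge p_0$ and $p^\alpha\le n\le p^{\log p}$, with probability at least $1-\exp(-p^{2/9})$, the tree $T_{\max}$ has a node $t$ with*
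$$
t_i\subset Q_i\quad\text{for all } i\in S,\qquad n|t|\ge n^\delta .
$$

## 5. Appendix

This section assumes (A1)–(A3), $p\le n\le p^{\log p}$ and $p$ large. In particular, $\log n\le(\log p)^2$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $p$.

For a set $E$, call $v(E)=n|E|$ its *size*, let $\mu_E$ be the mean of $s$ over $E$, and put
$$
\xi(E)=|N(E)-v(E)|+\Big|\sum_{X_i\in E}Y_i-v(E)\mu_E\Big| .
$$
Since $s$ is bounded,
$$
|\bar Y_E-\mu_E|\le C\,\frac{\xi(E)}{N(E)},\qquad |\xi(E)-\xi(E')|\le\xi(E\setminus E')+\xi(E'\setminus E).\tag{5.1}
$$

**Marks.** We use the classical splitting of a minorized kernel. By (A3), $\nu\ge\nu_1+\nu_2$ for nonzero measures carried by $(-\infty,y_1]$ and $[y_2,\infty)$, with $y_1<y_2$. We generate the data as follows. Independently of $X_i$, observation $i$ receives mark $r\in\{1,2\}$ with probability $\kappa_r=\nu_r(\mathbb R)$, and then $Y_i$ is drawn from $\nu_r/\kappa_r$. Otherwise it is unmarked and $Y_i$ is drawn from the remaining part of its conditional law. Given all marks and responses, the covariates of the marked observations are independent and uniform.

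**Quiet boxes and barriers.** Let $\ell=(\log p)^{1/5}$. A box $A$ is *quiet* if $\xi(A)\le4\ell(1+\sqrt{v(A)})$. A *grid box* is a box whose endpoints are multiples of $n^{-2}$.

For a grid box $B$, a variable $l$ and an interval $J\subset B_l$, let $B_J=B\cap\{x_l\in J\}$. Let $B_J^\circ$ be obtained from $B_J$ by removing a fraction $p^{-6}$ at both ends of every other side. A point $z$ is a *$w$-barrier* for $(B,l)$ if every box $A$ with
$$
B_J^\circ\subset A\subset B_J,\qquad z\in\bar J,\qquad |J|\le w
$$
is quiet.

**Sketches.** Let $\phi=2\gamma/(k+2\gamma)$ and $K=\lceil32+248/\phi\rceil$. A *sketch* is a sequence of at most $4p^2$ boxes that starts with a grid box $B_0$. Each later box is obtained from an earlier one by replacing at most $k+1$ sides. The endpoints of a new side must lie on the subdivision of the corresponding side of $B_0$ into $p^{K+5}$ equal parts.

The first lemma concerns the sample only.

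**Lemma 1.** *With probability at least $1-e^{-cp^{1/4}}$, the following hold.*

*(a) $\max_i|Y_i|\le p^{1/4}$. Every box or difference of two boxes $E$ satisfies $\xi(E)\le p\sqrt{v(E)}+p^2$. The same bound holds for the distance between $\kappa_rv(E)$ and the number of observations of mark $r$ in $E$.*

*(b) For every grid box $B$, variable $l$ and $w=2^{-i}\in[n^{-3},1]$, each subinterval of $B_l$ of length $3p^2w$ contains a $w$-barrier.*

*(c) Among any $p^2$ disjoint boxes of a sketch, all of size at least $p$, one satisfies $\xi^2\le C_0\,v\log p$. Here $C_0$ depends only on $k,\gamma,\rho$.*

**Proof.** The bound on $\max|Y_i|$ follows from (A2). For the rest, take a Poisson number of observations with mean $n$. This number equals $n$ with probability at least $1/(3\sqrt n)$, so it suffices to obtain failure probabilities $e^{-cp^2}$ in the Poisson model.

In that model disjoint sets carry independent data. By (A2), the two centred sums in $\xi(E)$ have log-Laplace transforms at most $Cv(E)\zeta^2$ at every $\zeta$ with $|\zeta|\le c$. Hence
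$$
\mathbb P(\xi(E)>x)\le4\exp\big(-c\min(x^2/v(E),\,x)\big).\tag{5.2}
$$
The same bound holds for the centred marked counts and for the centred sum of $1+|Y_i|$ over $E$.

(a) There are $e^{O(p\log n)}=e^{o(p^2)}$ pairs of grid boxes. By (5.2), all their differences satisfy the required bounds with a factor $1/2$ to spare. An arbitrary $E$ differs from one of these sets only inside a union of at most $4p$ grid slabs of width $n^{-2}$. Such a union has size at most $4$, and there are $e^{o(p^2)}$ of them. On each, the sum of $1+|Y_i|$ is at most $p^2/8$, except with probability $e^{-cp^2}$. This proves (a).

(b) Fix $B,l,w$. Consider the multiples $z$ of $2w$ with $(z-w,z+w)\subset B_l$. Call $z$ a success if every interval $J$ of length at most $w$ with an endpoint at $z$ satisfies both of the following:

- $\xi(B_J)\le\ell(1+\sqrt{v(B_J)})$;
- if $v(B_J)\le p^4$, then $B_J\setminus B_J^\circ$ contains no observation.

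Apply Doob's maximal inequality to the exponential martingales behind (5.2), on each dyadic range of $v(B_J)$. The first condition then fails with probability at most $Ce^{-c\ell}\log n=o(1)$. The second fails with probability at most $4/p$.

Successes at different points are independent, so $p^2$ consecutive points all fail with probability at most $2^{-p^2}$. A union bound over $e^{o(p^2)}$ choices gives a success in every interval of length $3p^2w$.

It remains to check that a success $z$ is a barrier. Let $z\in\bar J$, $|J|\le w$ and $B_J^\circ\subset A\subset B_J$. Splitting $J$ at $z$ gives $\xi(B_J)\le2\ell(1+\sqrt{v(B_J)})$. Also $v(B_J\setminus A)\le2p^{-5}v(B_J)$.

If $v(B_J)\le p^4$, the set $B_J\setminus A$ contains no observation, so $\xi(B_J\setminus A)\le1$. Otherwise (a) gives $\xi(B_J\setminus A)\le2\sqrt{v(B_J)}$. In both cases (5.1) shows that $A$ is quiet.

(c) The number of choices of a sketch and a subfamily is at most $\exp(Cp^2\log p)$, with $C$ depending only on $k$ and $K$. For each choice, independence and (5.2) bound the failure probability by $(4p^{-cC_0})^{p^2}$. Take $C_0$ large. ∎

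By (a) and (5.1), every box $B$ that contains an observation satisfies
$$
\begin{aligned}
&v(B)/2\le N(B)\le2v(B),\quad \xi(B)\le Cp\sqrt{N(B)}&&\text{if }v(B)\ge16p^2,\\
&N(B)\le21p^2,\quad \xi(B)\le5p^2&&\text{otherwise.}
\end{aligned}\tag{5.3}
$$

**Hiding a window.** Let $G$ be a proper subset of the variables and $W$ an open interval. Let $T_{G,W}$ be the tree grown when thresholds in $W$ are forbidden for the variables of $G$. We use two facts.

First, a node $t$ of $T_{\max}$ with $t_l\supset W$ for all $l\in G$ is also a node of $T_{G,W}$. Indeed, none of its ancestors used a forbidden threshold.

Second, $T_{G,W}$ and its gains do not depend on the exact values of the $X_i^l$ that fall in $W$, for $l\in G$. Let $\mathcal F$ contain all the data and marks except these exact values for the marked observations; for those we record only that they lie in $W$. Then $T_{G,W}$ is $\mathcal F$-measurable. Given $\mathcal F$, the hidden values are independent and uniform on $W$.

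Call a node $t$ of $T_{G,W}$ *$l$-rich*, for $l\in G$, if $t_l\supset W$, $N(t)\ge p$, and for $r=1,2$ it contains at least $\kappa_r|W|N(t)/4$ observations of mark $r$ with $X_i^l\in W$. This property is $\mathcal F$-measurable. For fixed $|W|$, Lemma 1(a) implies it whenever $t_l\supset W$ and $v(t)\ge p^3$.

**Lemma 2.** *Let $z$ be the midpoint of $W$ and $1\le\lambda\le\sqrt p$. There is a constant $C_W$, depending only on $|W|$ and $\nu$, such that every $l$-rich node satisfies*
$$
\mathbb P\big(\Delta(t;l,z)>\lambda\mid\mathcal F\big)\ge e^{-C_W\lambda}.
$$
*Given $\mathcal F$, these events are independent for distinct variables, and also for disjoint nodes.*

**Proof.** Let $\Sigma$ be the sum of $Y_i-\bar Y_t$ over the observations of $t$ with $X_i^l\le z$. Then $\Delta(t;l,z)\ge4\Sigma^2/N(t)$.

For one of the two marks, every response is at distance at least $d=(y_2-y_1)/2$ from $\bar Y_t$. Condition also on the hidden values of the other mark. Then
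$$
\Sigma=\Sigma_0+\tfrac12\sum_{i\le q}e_ia_i ,
$$
where $\Sigma_0$ is fixed, $q\ge cN(t)$, $a_i\ge d$, and the $e_i$ are independent fair signs. By symmetry we may assume $\Sigma_0\ge0$.

The events $\{d\sum e_i>\sqrt{\lambda N(t)}\}$ and $\{\sum e_i(a_i-d)\ge0\}$ are increasing, and together they imply $\Delta(t;l,z)>\lambda$. The second has probability at least $1/2$. The first has probability at least $e^{-C\lambda}$, by the binomial estimate $\mathbb P(\sum e_i>y)\ge ce^{-Cy^2/q}$ for $0\le y\le q/8$. Increasing events of independent variables are positively correlated (Harris, 1960), which gives the bound.

Independence holds because the events involve disjoint sets of hidden values. ∎

The next lemma says that competition among the $p$ variables makes every gain large.

**Lemma 3.** *Outside an event of probability $e^{-p^{1/3}}$, Lemma 1(a) implies that every node of $T_{\max}$ with $v(t)\ge p^3$ satisfies $\Delta(t)\ge c\log p$.*

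**Proof.** Take $W=(1/3,2/3)$. Divide the variables into $g=\lfloor\log_{3/2}n\rfloor+1$ groups, each with at least $\lfloor p/g\rfloor$ members.

A side that does not contain $W$ has length at most $2/3$. A node with $v(t)\ge1$ therefore has fewer than $g$ such sides. So for some group $G$, all its sides in $G$ contain $W$. It is then a node of $T_{G,W}$, and if $v(t)\ge p^3$ it is $l$-rich for every $l\in G$.

Apply Lemma 2 with $\lambda=(\log p)/(2C_W)$. At a given node of $T_{G,W}$ that is $l$-rich for all $l\in G$, the conditional probability that no midpoint cut has gain above $\lambda$ is at most $\exp(-\lfloor p/g\rfloor p^{-1/2})$. Sum over the $g$ groups and the fewer than $2n$ nodes of each tree. ∎

Let $\Omega$ be the event on which the conclusions of Lemmas 1 and 3 hold. The last two lemmas are deterministic on $\Omega$.

A variable $l$ is *idle* in a node $t$ if $l\notin S$, or if $t_l$ lies in one smoothness interval and $v(t)|t_l|^{2\gamma}\le1$. It then remains idle in all descendants of $t$. Any cut of $t$ along an idle variable changes the mean of $s$ by at most $H/\sqrt{v(t)}$.

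**Lemma 4.** *On $\Omega$, let $t$ be a node with $v(t)\ge p^{16}$, cut along $l$, and let $A$ be a child with $|A|\le p^{-10}|t|$. Then $A$ is not quiet in each of the following cases.*

*(i) The variable $l$ is idle in $t$.*

*(ii) $v(A)\le v(t)^{\gamma/4}$, and the part of $t_l$ of relative length $v(t)^{-1/4}$, at the same end as $A_l$, lies in one smoothness interval.*

**Proof.** Put $r=1+v(A)$ and $d=|\mu_A-\mu_t|$. By Lemma 1(a), $N(A)\le2p^2r$ and $N(A)\le4p^{-10}v(t)$. So (2.1), (5.1) and (5.3) give
$$
\sqrt{\Delta(t)}\le C\frac{\xi(A)}{\sqrt{N(A)}}+d\sqrt{2N(A)}+1.\tag{5.4}
$$

We first show that $d\sqrt r\le C$. In case (i) this follows from $d\le H/\sqrt{v(t)}$.

In case (ii), suppose $d\sqrt r>1$. Let $A'$ be the slab of $t$ of size $p^6r$ at the same end as $A$. Its relative width is at most $v(t)^{-1/4}$. Hence
$$
|\mu_{A'}-\mu_A|\le Hv(t)^{-\gamma/4}\le\frac1{2\sqrt r}\le \frac d2 .
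$$
By (2.1) and (5.3), the square root of the gain from cutting off $A'$ is at least $p^3d\sqrt r/3-Cp$. But (5.4) gives $\sqrt{\Delta(t)}\le Cp^2+2pd\sqrt r$, which is smaller. This contradicts the maximality of $\Delta(t)$.

Now suppose that $A$ is quiet, so that $\xi(A)\le8\ell\sqrt r$. Then $N(A)\le9\ell r$. Also $N(A)\ge\max(1,\,r-1-8\ell\sqrt r)$, which gives $r\le C\ell^2N(A)$. Inequality (5.4) now yields $\Delta(t)\le C\ell^4=o(\log p)$, contradicting Lemma 3. ∎

A step from a node to one of its children moves one face of the box and *discards* the other child. The *fraction* of the step is the volume of the discarded child divided by that of the parent. The next lemma shows that a face cannot travel far by small steps.

**Lemma 5.** *On $\Omega$, consider a descending path whose nodes, except possibly the last, have size at least $p^{16}$. Fix one face and $\omega\in[1/n,p^{-10}]$. Suppose that every step moving this face has fraction at most $\omega$ and discards a child that is not quiet. Then the fractions of these steps sum to at most $p^9\omega$. The other faces may move arbitrarily.*

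**Proof.** Divide the nodes, except the last, into maximal consecutive blocks in which the volume remains at least $1-p^{-6}/2$ times that of the first node of the block. There are at most $1+2p^6\log n$ blocks.

Fix a block, and let $B$ be the smallest grid box containing its first node. The sides of that node have length at least $1/n$. Consequently, in every node of the block, each endpoint is within a fraction $p^{-6}$ of the corresponding endpoint of $B$.

Let $l$ be the variable of the face, and choose a dyadic $w$ with $\omega|B_l|\le w\le2\omega|B_l|$. Each child discarded at this face from a node of the block lies between $B_J^\circ$ and $B_J$ for an interval $J$ with $|J|\le w$. Since the child is not quiet, $\bar J$ contains no barrier.

The successive intervals $J$ are adjacent. By Lemma 1(b), their total length is less than $3p^2w$. The fractions in the block thus sum to at most $7p^2\omega$. Summing over the blocks gives the result. ∎

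## 6. Proofs

### 6.1 Regression

#### 6.1.1 Proof of Proposition 4

After shrinking, each $Q_i$ is a closed interval in the interior of a smoothness interval.

In a node $t$, a variable $i\in S$ is *inner* if $t_i\subset Q_i$, and *outer* otherwise. Its *score* is the number of endpoints of $t_i$ that lie in $Q_i$, plus one if it is inner and idle. The score of $t$ is the sum over $S$, so it is at most $3k$. The node is *$\beta$-placed* if $|t_i\cap Q_i|\ge\beta$ for every outer $i$. Put $\beta_0=4^{-3k}\min_i|Q_i|$.

We shall find a constant $\alpha_0$ and an event $\Omega'$, with $\mathbb P(\Omega')\ge1-Cne^{-p}$, such that the following holds on $\Omega\cap\Omega'$.

> **Claim.** Let $t$ be a $\beta$-placed node with $\beta\ge\beta_0$, at least one outer variable, and $v(t)\ge p^{\alpha_0}$. Then $t$ has a $(\beta/4)$-placed descendant with a larger score and size at least $v(t)^\theta$.

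Take $\alpha=\alpha_0/\delta$. Starting at the root, at most $3k$ applications of the Claim give a node with no outer variable and size at least $n^\delta$. Since $\Omega\cap\Omega'$ has probability at least $1-\exp(-p^{2/9})$, this proves the proposition.

To prove the Claim, write $v=v(t)$ and $V=v^{\phi/3}$, so that $v^\theta=V^{\gamma/4}$. We take $\alpha_0$ large enough that $V\ge p^{16}$ and $v^{\phi/4}\ge p^{31}$. One more requirement on $\alpha_0$ appears in Step 5.

For each variable $i$ that is outer in $t$, let $U_i$ be the open middle half of $t_i\cap Q_i$. A descendant $u$ of $t$, possibly $t$ itself, is *admissible* if $u_i\supset U_i$ for all these $i$. An admissible node is $(\beta/2)$-placed, and no variable has a smaller score in it than in $t$.

**Step 1. Two cases in which the Claim holds.**

*Case 1: an admissible node $u$ with $v(u)\ge V$ is cut along an outer variable $i$, at a threshold in $U_i$.*

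If $i$ has score $0$ in $t$, take the child of $u$ that contains at least half of $U_i$. It is $(\beta/4)$-placed, has size at least $\beta V/4\ge v^\theta$, and has a larger score.

If $i$ has score $1$, assume by symmetry that the lower endpoint of $t_i$ is in $Q_i$. Along the path from $t$ to the upper child of $u$, this lower face moves by at least $\beta/4$. It stays in $Q_i$, at distance at least $\beta/4$ from the upper end of $Q_i$.

Suppose that each child discarded at this face had size at most $v(u')^{\gamma/4}$, where $u'$ is its parent. By Lemma 4(ii), none of them would be quiet. Lemma 5 with $\omega=V^{-3/4}$ would then bound the total displacement by $p^9V^{-3/4}\le p^{-3}$, a contradiction.

So one discarded child has size at least $V^{\gamma/4}=v^\theta$. The variable $i$ is inner in this child, and its other sides are those of an admissible node. It satisfies the Claim.

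*Case 2: a variable that is inner but not idle in $t$ is idle in an admissible node $u$ with $v(u)\ge V$.* Then $u$ satisfies the Claim.

We now assume that neither case occurs, and derive a contradiction.

**Step 2. Reachable nodes.**

Classify the variables according to their state in $t$: *idle*, *outer*, or *loose* (inner but not idle). A node is *reachable* if its path from $t$ takes:

- the admissible child at each cut along an outer variable;
- the wider child, with ties broken in a fixed way, at each cut along a loose variable;
- either child at each cut along an idle variable.

Reachable nodes are admissible. For such a node $u$, let $a(u)$ and $b(u)$ be the products of $|u_l|/|t_l|$ over the idle and the loose variables respectively. Then
$$
(\beta/2)^k\,v\,a(u)b(u)\le v(u)\le v\,a(u)b(u).
$$
We assert that
$$
a(u)\ge v^{-\phi/2}\quad\Longrightarrow\quad b(u)>v^{\phi-1}\ \text{ and }\ v(u)\ge V.\tag{6.1}
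$$
Suppose that the bound on $b$ fails, and let $u$ be the first node on the path where it does. Then $v^{\phi-1}/2\le b(u)\le v^{\phi-1}$, so $v(u)\ge cv^{\phi/2}\ge V$. Some loose variable $i$ has $|u_i|\le b(u)^{1/k}$, and therefore
$$
v(u)|u_i|^{2\gamma}\le v\,b(u)^{1+2\gamma/k}\le1 .
$$
This is Case 2, which is excluded. The bound on $v(u)$ follows from the bound on $b(u)$.

Since Case 1 is excluded, every reachable node with $a(u)\ge v^{-\phi/2}$ has a reachable child.

**Step 3. Branching.**

Let $u$ be reachable and let $L\ge2$ be an integer such that
$$
a_*:=\frac{a(u)}{8p^{24}L^3}\ \ge\ v^{-\phi/2}.
$$
Put $\omega=p^{-12}/L$. A cut along an idle variable is *large* if each child has at least a fraction $\omega$ of the volume, and *small* otherwise.

A *run* descends through reachable nodes, takes the wider child at each small cut, and stops at the first node with a large cut. Consider a run that starts with $a\ge2v^{-\phi/2}$. As long as $a\ge v^{-\phi/2}$, its nodes have size at least $V$ by (6.1). Lemmas 4(i) and 5 then apply to each of the at most $2p$ idle faces. So $a$ decreases during the run by a fraction at most
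$$
2p^{10}\omega=\frac{2}{p^2L}.
$$
By induction, $a$ never falls below $v^{-\phi/2}$. As the tree is finite, the run stops at a large cut.

Start with the family $\{u\}$ and repeat the following operation $L-1$ times. Make a run from the member with the largest $a$, and replace that member by the two children of the node where the run stops.

The sum of $a$ over the family remains at least $a(u)/2$. Each selected member therefore has $a\ge a(u)/(2L)$, and each new member has $a\ge\omega a(u)/(4L)$.

Finally, make one run from each of the $L$ members. We obtain disjoint reachable nodes $u_1,\dots,u_L$, each with a large cut. All nodes visited, and the children of $u_1,\dots,u_L$, have $a\ge\omega^2a(u)/(8L)=a_*$.

**Step 4. Nodes with a small gain.**

We show that there is a constant $C_1$, not depending on $\alpha_0$, with the following property. Every reachable $u$ with $a(u)\ge v^{-\phi/8}$ has a reachable descendant of size at least $V$ whose gain is at most $\lambda:=C_1\log p$.

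Among the reachable descendants of $u$ with $a\ge v^{-\phi/2}$, including $u$, choose $u'$ to maximize $a\,b^{-\phi/8}$. By (6.1), $b^{-\phi/8}\le v^{\phi/8}$ for all of them. Hence $a(u')\ge v^{-\phi/4}$.

Apply Step 3 to $u'$ with $L=p^2$, so that $\omega=p^{-14}$. All nodes involved have $a\ge p^{-31}a(u')$. By the maximality of $u'$, they also have $b\ge p^{-248/\phi}b(u')$. Their volumes, and the lengths of their sides, are thus at least $p^{-K}$ times those of $u'$.

We now build a sketch. Attach to $u'$ the smallest grid box $B_0$ containing it. Let $A$ be a child of one of the $2p^2-1$ large cuts. Start from the box attached to the first node of the run that led to this cut. Replace the side of the cut variable, and the sides of all non-idle variables, by the corresponding sides of $A$, rounded inwards to the subdivision of $B_0$. Attach the resulting box $\tilde A$ to $A$. These boxes form a sketch.

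Each endpoint of $\tilde A$ differs from that of $A$ by at most $Cp^{-5}$ times the length of the side of $A$. This holds for the rounding errors by the choice of $K$. For an idle variable, the only other error comes from the small cuts made since its last large cut, or since $u'$ if there was none. Lemma 5 bounds their contribution by $p^9\omega=p^{-5}$.

Hence the symmetric difference of $A$ and $\tilde A$ has volume at most $Cp^{-4}|A|$. By Lemma 1(a) and (5.1),
$$
|\xi(A)-\xi(\tilde A)|\le\sqrt{v(A)}.\tag{6.2}
$$

For each $r\le p^2$, let $A_r$ be the child of $u_r$ with the larger value of $\xi/\sqrt{v(\cdot)}$. Any two of the $A_r$ are separated by a large cut. Since rounding is inwards, the same cut separates the attached boxes. The boxes $\tilde A_r$ are therefore disjoint.

By Lemma 1(c) and (6.2), there is an $r$ such that both children $A,A'$ of $u_r$ satisfy $\xi\le C\sqrt{v(\cdot)\log p}$. The cut of $u_r$ is along an idle variable, so (2.1), (5.1) and (5.3) give
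$$
\sqrt{\Delta(u_r)}\le C\frac{\xi(A)}{\sqrt{v(A)}}+C\frac{\xi(A')}{\sqrt{v(A')}}+\sqrt2H\le\sqrt{C_1\log p}.
$$

**Step 5. A hidden cut wins.**

Fix a dyadic length $w_0\le\beta_0/4$. Let $C_W$ be the constant of Lemma 2 for this length, and put $L_*=\lceil p^{C_WC_1+1}\rceil$.

We first define $\Omega'$. Let $j\in S$, let $W$ be an open dyadic interval of length $w_0$, and let $t'$ be a node of $T_{\{j\},W}$. A *candidate* for $t'$ is a descendant of $t'$ in $T_{\{j\},W}$ that:

- is admissible with respect to $t'$;
- is $j$-rich and has size at least $v(t')^{\phi/3}$;
- has gain at most $\lambda$ in $T_{\{j\},W}$.

All these conditions are $\mathcal F$-measurable. If $t'$ has $L_*$ disjoint candidates, select such a family by a fixed $\mathcal F$-measurable rule.

Let $\Omega'$ be the event that every selected family, for all $j,W,t'$, has a member whose cut along $j$ at the midpoint of $W$ has gain greater than $\lambda$. By Lemma 2, a given family fails with conditional probability at most
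$$
(1-p^{-C_WC_1})^{L_*}\le e^{-p}.
$$
So $\mathbb P(\Omega')\ge1-Cne^{-p}$.

Return to $t$. Our last requirement on $\alpha_0$ is that $8p^{24}L_*^3\le v^{\phi/8}$. Apply Step 3 to $t$ with $L=L_*$, and then apply Step 4 to each of the resulting nodes. This gives $L_*$ disjoint admissible nodes of $T_{\max}$, each of size at least $V$ and gain at most $\lambda$.

Choose a variable $j$ that is outer in $t$, and an open dyadic interval $W\subset U_j$ of length $w_0$. The $j$th sides of $t$ and of these nodes contain $W$, so all of them belong to $T_{\{j\},W}$. The $L_*$ nodes are candidates for $t$, and a family is therefore selected for $t$. On $\Omega'$, one of its members $u$ has a midpoint cut with gain greater than $\lambda$.

Every node on the path from $t$ to $u$ in $T_{\{j\},W}$ is admissible and has size at least $V$. Since Case 1 is excluded, $T_{\max}$ does not cut such a node along $j$ at a threshold in $W$. By induction from $t$, the whole path belongs to $T_{\max}$, and the two trees make the same cut at $u$.

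Thus $\Delta(u)\le\lambda$, although $u$ has a cut with a larger gain. This contradiction proves the Claim. ∎

#### 6.1.2 Proof of Proposition 3

Assume that Lemma 1(a) holds.

Let $j\notin S$. Any cut of a box along $j$ gives two parts $A,A'$ on which $s$ has the same mean $\mu$. If both contain observations, then
$$
\sqrt{\Delta}\le\sqrt{N(A)}\,|\bar Y_A-\mu|+\sqrt{N(A')}\,|\bar Y_{A'}-\mu| .
$$
By (5.1) and (5.3), each term is at most $Cp$ if the part has size at least $16p^2$. Otherwise it is at most $Cp^{5/4}$, because $\max|Y_i|\le p^{1/4}$. Hence
$$
\Delta\le Cp^{5/2}\le p^3.\tag{6.3}
$$

Now let $j\in S$. Write $z$ for the other $k-1$ relevant coordinates, and set
$$
F(y,z)=\int_0^yf(x_j,z)\,dx_j-y\int_0^1f(x_j,z)\,dx_j .
$$
Since $f$ depends on $x_j$, there are $y\in(0,1)$ and $z$ in the interior of a cell with $F(y,z)\ne0$. The function $F(y,\cdot)$ is continuous there. So it has constant sign, and absolute value at least some $d>0$, on a product of intervals $Q_i$, $i\in S\setminus\{j\}$.

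Take $Q_j=[0,1]$, and let $t$ be the node given by Proposition 4. Cut $t^{(j)}$ along $j$ at $y$. Both parts have size at least $cn^\delta$, and the means of $s$ on them differ by at least $d$. For $\alpha>6/\delta$, (5.1) and (5.3) show that the empirical means differ by at least $d/2$. Therefore
$$
I(j)\ge cn^\delta\ge n^{\delta/2}>p^3 .
$$
A union bound over the $k$ variables and the event of Lemma 1 completes the proof. ∎

### 6.2 Classification

#### 6.2.1 Proof of Proposition 1

Assumption (A2) holds with $\rho=2$. Assumption (A3) holds with the measure $\nu$ that puts mass $\kappa$ at each of $0$ and $1$. Apply Proposition 3. ∎

#### 6.2.2 Proof of Proposition 2

Let $W=(1/3,2/3)$. Say that a box *opens* the variable $l$ if its $l$th side does not contain $W$. A box that opens at least $m$ variables has volume at most $n^{-2}$. If a box leaves a variable of $S$ unopened, the mean of $s$ on it is $1/2$.

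Call a node *exposed* if it opens at least $k-1$ variables of $S$ and at most $m$ variables in all. On the path to an exposed node, consider the first node that opens $k-1$ variables of $S$. It is exposed and leaves exactly one variable $j\in S$ unopened. Hence it is a node of $T_{\{j\},W}$.

Write $S=\{J_1,\dots,J_k\}$ in uniformly random order, and condition on $J_r=j$. Hide the exact values of all the $X_i^j$ that lie in $W$. The function $\psi$ vanishes outside $W$ and has integral zero on $W$. In the remaining data, the responses are therefore fair coins independent of the covariates, whatever the other members of $S$ may be.

It follows that $T_{\{j\},W}$ is independent of $S\setminus\{j\}$. A node of this tree that opens at most $m$ variables opens all of $S\setminus\{j\}$ with conditional probability at most $(m/(p-1))^{k-1}$.

(i) Fix a point $x$. For each $r$, apply the last bound to the deepest node of $T_{\{J_r\},W}$ that contains $x$ and opens at most $m$ variables. Summing over $r$ shows that $x$ lies in an exposed node with probability at most $\epsilon$.

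The leaves of a pruned subtree that open more than $m$ variables have total volume at most $1/n$. On every other leaf that is not exposed, $s$ has mean $1/2$, so either label has error rate $1/2$. The error rate is at least $1/4$ everywhere. This proves (i).

(ii) Summing over $r$ and over all nodes shows that an exposed node exists with probability at most $2n\epsilon$. Suppose that there is none, and consider a node $t$ and a variable $j$.

If $t$ opens more than $m$ variables, then $|t^{(j)}|\le n^{-2}$. Otherwise $t$ leaves two variables of $S$ unopened, and one of them differs from $j$. That variable remains unopened on both sides of any cut of $t$ or $t^{(j)}$ along $j$. This proves the first assertion.

Finally, let $n\le p^{k-1}/(\log p)^k$, so that $2n\epsilon\to0$. If $n<p$, every gain is at most $n/4$ and $\widehat S=\emptyset$. If $n\ge p$, assume Lemma 1(a) and that no node is exposed. A cut with equal means on both sides has gain at most $p^3$, as in (6.3). A box of volume at most $n^{-2}$ contains at most $21p^2$ observations, so its gains are also at most $p^3$. Thus $\widehat S=\emptyset$ with probability tending to one. ∎

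## References

Behr, M., Wang, Y., Li, X. and Yu, B. (2022). Provable Boolean interaction recovery from tree ensemble obtained via random forests. *Proc. Natl. Acad. Sci. USA* 119.

Bénard, C., Da Veiga, S. and Scornet, E. (2022). Mean decrease accuracy for random forests: inconsistency, and a practical solution via the Sobol-MDA. *Biometrika* 109.

Blum, R., Hiabu, M., Mammen, E. and Meyer, J. T. (2024). Pure interaction effects unseen by random forests. arXiv:2406.15500.

Breiman, L., Friedman, J., Olshen, R. and Stone, C. (1984). *Classification and Regression Trees*. Wadsworth.

Chi, C.-M., Vossler, P., Fan, Y. and Lv, J. (2022). Asymptotic properties of high-dimensional random forests. *Ann. Statist.* 50.

Comminges, L. and Dalalyan, A. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. *Ann. Statist.* 40.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56.

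Ishwaran, H. (2015). The effect of splitting on random forests. *Machine Learning* 99.

Klusowski, J. and Tian, P. (2021). Nonparametric variable screening with optimal decision stumps. *AISTATS*.

Klusowski, J. and Tian, P. (2024). Large scale prediction with decision trees. *J. Amer. Statist. Assoc.* 119.

Louppe, G., Wehenkel, L., Sutera, A. and Geurts, P. (2013). Understanding variable importances in forests of randomized trees. *NeurIPS*.

Mazumder, R. and Wang, H. (2023). On the convergence of CART under sufficient impurity decrease condition. arXiv:2310.17114.

Sauvé, M. and Tuleau-Malot, C. (2011). Variable selection through CART. arXiv preprint.

Scornet, E. (2020). Trees, forests, and impurity-based variable importance. arXiv:2001.04295.

Scornet, E., Biau, G. and Vert, J.-P. (2015). Consistency of random forests. *Ann. Statist.* 43.

Sutera, A., Châtel, C., Louppe, G., Wehenkel, L. and Geurts, P. (2017). Random subspace with trees for feature selection under memory constraints. arXiv:1709.01177.

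Syrgkanis, V. and Zampetakis, M. (2020). Estimation and inference with trees and forests in high dimensions. arXiv:2007.03210.

Tan, Y. S., Klusowski, J. and Balasubramanian, K. (2024). Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.

Xu, Z., Cai, Y. and Tan, Y. S. (2026). On stopping rules and spatial adaptation for CART. arXiv:2608.15649.
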